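\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Implicit difference schemes of arbitrary temporal order for time
distributed-order and Riesz space fractional diffusion-wave equations,
and a sharp accuracy barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
In this paper, implicit difference schemes of arbitrarily high temporal order are
constructed for time distributed-order and Riesz space fractional diffusion-wave
equations in one and two dimensions. Like the second-order schemes of Jian, Huang,
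Gu, Zhao and Zhao, they solve one symmetric positive definite (block) Toeplitz
system per step, always with the same matrix. They are unconditionally stable, with
a constant independent of the final time, even when the orders fill $[1,2]$. For a
continuous weight with $\omega(2)>0$ and any $p\ge3$, the temporal error is
$\mathcal O(\tau^p\log^{p/2+1}(1/\tau))$ if the source has $p-1$ integrable time
derivatives. This holds at all time levels if the source and its first $p-3$ time
derivatives vanish at $t=0$, and away from $t=0$ otherwise. With a Gauss rule the
error in the order variable decays exponentially. The spatial error is
$\mathcal O(h^2)$ if the zero extension of the solution is smooth enough. We also
prove a matching lower bound for these weights. No unconditionally stable scheme of
convolution type whose coefficients are independent of the spatial operator has a
better worst-case temporal rate over all time levels and spatial grids. In
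particular, the power of the logarithm cannot be lowered.

\section{Introduction}\label{sec1}

Fractional diffusion-wave equations describe the propagation of waves in media with
memory. When the memory does not follow a single power law, the fractional
derivative is averaged over its order, which leads to distributed-order models
\cite{Gorenflo}. Their solutions are seldom explicit, and many numerical methods
have been developed for them.

Ye et al.\ \cite{Ye} analysed a compact scheme for a distributed-order
diffusion-wave equation. Gao and Sun \cite{GaoSun} reached second order in time with
the weighted and shifted Gr\"unwald formula. Jia et al.\ \cite{Jia} studied an L1
finite element method for a variably distributed-order wave equation under
assumptions on the data alone. Jian et al.\ \cite{Jian} considered the problem
\begin{align}
&\int_1^2\omega(\alpha)\,{}^C_0D_t^\alpha u\,d\alpha
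=K\frac{\partial^\beta u}{\partial|x|^\beta}+f(x,t),
\qquad 0<x<L,\ 0<t\le T,\label{1.1}\\
&u(x,0)=u_t(x,0)=0,\qquad u(0,t)=u(L,t)=0,\label{1.2}
\end{align}
and its 2D analogue. Here $K>0$, $1<\beta\le2$, the time derivative is of Caputo
type, the space derivative is of Riesz type, and $\omega\ge0$ has a finite positive
integral. Their scheme needs one symmetric positive definite (SPD) Toeplitz solve
per step. Their convergence theorem bounds the error for smooth solutions by
\begin{equation}\label{1.3}
Ce^{T/2}(2+T)^{1/2}\,(\Delta\alpha^2+\tau^2+h^2).
\end{equation}

However, raising the temporal order meets an obstacle when the orders reach $2$.
The theory of convolution quadrature for nonsmooth data \cite{Lubich,JLZ,JLSZ,RenSu}
uses resolvent bounds in a sector wider than a half-plane, and no such sector exists
here. A-stable multistep methods have order at most two \cite{Dahlquist}. Jin et
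al.\ \cite{JLiZ} treated the backward differentiation formulas (BDF) of orders three
to six, which need a step restriction when $\alpha$ is close to $2$. Multistep
methods of every order exist for each fixed stability angle below $\pi/2$ \cite{GS},
but this covers only orders bounded away from $2$. Runge--Kutta convolution
quadrature \cite{BLM} attains high order, at the price of several stages per step.
We know of no unconditionally stable scheme of order above two, with one solve per
step, for weights whose support reaches $2$.

This paper has two aims: (1) to construct such schemes of every order; (2) to find
the best accuracy that schemes of this kind can have. Both answers are expressed by
one frequency $y_\tau$, defined in \eqref{2.3}. To state them in the simplest case,
let $\omega$ be continuous with $\omega(2)>0$, and let $p\ge3$. With $J$ Gauss nodes
in $\alpha$, Theorem \ref{th:full} replaces \eqref{1.3} by
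\begin{equation}\label{1.4}
C\bigl(e^{-cJ}+\tau^p\log^{p/2+1}(1/\tau)+h^2\bigr),
\end{equation}
where $C$ depends on $T$ only through norms of $f$ and $u$. The source needs $p-1$
integrable time derivatives. The bound holds at all time levels if
$\partial_t^jf(\cdot,0)=0$ for $j\le p-3$, and for $t_n\ge t_*>0$ otherwise. Only
the term $h^2$ needs an assumption on the solution, namely spatial smoothness of its
zero extension. Already for $p=3$, the conditions $f(\cdot,0)=0$ and
$f_{tt}\in L^1$ give the temporal rate $\tau^3\log^{5/2}(1/\tau)$. Corollary
\ref{cor} shows that the temporal term in \eqref{1.4} is optimal among all stable
convolution schemes, a class that contains the scheme of \cite{Jian}. Multistage
methods lie outside this class. The underlying Theorems \ref{th:time} and
\ref{th:barrier} are stated for general measures of orders, with constants
independent of the measure.

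Several ideas come from earlier work. The weights are generated by Lubich's
convolution quadrature \cite{Lubich}. The trade between stability and error
constants of multistep methods was studied by Grigorieff and Schroll \cite{GS} and by
Jeltsch and Nevanlinna \cite{JN}. We let this trade depend on $\tau$ and on the
damping of the equation. The averaging of the source follows Kreiss et al.\
\cite{KTW}. Gauss rules in the order variable appear, for example, in \cite{KZK}.
The lower bound is a quantitative relative of Dahlquist's barrier, and it uses
Brune's phase inequality for positive real functions \cite{Brune}.

The paper is organized as follows. Section \ref{sec2} derives the scheme, and Section
\ref{sec3} proves its solvability, stability and convergence. Section \ref{sec4}
establishes the lower bound. The 2D problem is treated in Section \ref{sec5}, and
Section \ref{sec6} concludes.

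\section{The derivation of the difference scheme}\label{sec2}

We allow any finite positive measure $\mu$ on $[1,2]$ with $\mu([1,2))>0$. Problem
\eqref{1.1} corresponds to $d\mu=\omega\,d\alpha$. Put
\begin{equation}\label{2.1}
W(z)=\int z^\alpha d\mu,\quad \Phi(y)=\int y^\alpha d\mu,\quad
\Psi(y)=\int(2-\alpha)y^\alpha d\mu,\quad q(y)=\frac{\Psi(y)}{\Phi(y)}\in(0,1],
\end{equation}
for $z\notin(-\infty,0]$ and $y>0$. The number $q(y)$ measures the relative damping
at frequency $y$. Let $A$ be a positive definite self-adjoint operator on a Hilbert
space $X$, for instance the negative Riesz operator or its discretization. We study
\begin{equation}\label{2.2}
W(\partial_t)u+Au=f
\end{equation}
with zero initial values. Its solution is the one given by the Laplace transform,
$\widehat u=(W(z)+A)^{-1}\widehat f$. Equivalently, $u+k*(Au-f)=0$ with
$\widehat k=1/W$. Sources are extended by zero to $t<0$.

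\begin{lemma}\label{lem:basic}
For $s\ge1$, both $\Phi(sy)/\Phi(y)$ and $\Psi(sy)/\Psi(y)$ lie in $[s,s^2]$. The
function $q$ is nonincreasing, $yq(y)$ is nondecreasing, and
$\int_0^Ry\,\Phi(y)^{-1}dy\le R^2/\Psi(R)$ for $R>0$.
\end{lemma}
\begin{proof}
The first claim follows from $1\le\alpha\le2$, and it gives $q(sy)\ge q(y)/s$. The
number $-yq'(y)$ is the variance of $\alpha$ under the probability measure
$y^\alpha d\mu/\Phi(y)$, so $q'\le0$. Finally,
$(y^2/\Phi)'=yq/\Phi\ge q(R)\,y/\Phi$ on $(0,R)$.
\end{proof}

Hence for each time step $\tau>0$ there is a unique $y_\tau>0$ with
\begin{equation}\label{2.3}
\tau^2y_\tau^2=q(y_\tau)=:q_\tau,
\end{equation}
and $y_\tau\to\infty$ as $\tau\to0$. Our rates are
\begin{equation}\label{2.4}
\eps_r(\tau)=\frac1{y_\tau^{\,r}\,\Phi(y_\tau)},\qquad r=0,1,2,\dots
\end{equation}
We write $a\asymp b$ if $a/b$ lies between two positive constants.

\begin{lemma}\label{lem:rates}
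Let $d\mu=\omega\,d\alpha$. As $\tau\to0$, we have $\eps_r(\tau)=\mathcal O(\tau^{r+1})$.
If $\omega$ is continuous and $\omega(2)>0$, then with $\ell=\log(1/\tau)$,
\[
q_\tau\asymp\ell^{-1},\qquad y_\tau\asymp\tau^{-1}\ell^{-1/2},\qquad
\eps_r(\tau)\asymp\tau^{r+2}\ell^{\,r/2+2}.
\]
\end{lemma}
\begin{proof}
Let $b=\max\operatorname{supp}\mu>1$. For $y\ge1$ and any $e>0$ we have
$c_ey^{b-e}\le\Psi(y)\le\Phi(y)\le Cy^b$. Thus $y_\tau\ge c\tau^{-2/(2+e)}$ and
$\eps_r\le Cy_\tau^{-r-b+e}$, and a small $e$ gives the first claim. In the second
case, the substitution $s=(2-\alpha)\log y$ gives $\Phi(y)\sim\omega(2)y^2/\log y$
and $\Psi(y)\sim\omega(2)y^2/\log^2y$. Insert these in \eqref{2.3} and \eqref{2.4}.
\end{proof}

For a single order $\alpha<2$ one finds
$\eps_r(\tau)=(\tau/\sqrt{2-\alpha})^{r+\alpha}$.

Firstly, we discretize in time. Fix $p\ge3$ and put $t_n=n\tau$. With $d=1-\zeta$,
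let $B_k(\zeta)=\sum_{j=1}^kd^j/j$ be the generating polynomial of BDF$k$. Define
\begin{equation}\label{2.5}
\delta=B_2+\chi\,(B_p-B_2),\qquad
\chi=\Bigl[1-\Bigl(\frac d{\theta+d}\Bigr)^{p-2}\Bigr]^3,\qquad
\theta=\frac{\tau y_\tau}{10\sqrt{p^32^p}} .
\end{equation}
This rational function acts like BDF$p$ for $|d|\ll\theta$ and like the A-stable
BDF2 for $|d|\gg\theta$. The weights $w_k$ are given by
\begin{equation}\label{2.6}
H(\zeta)=\sum_{k\ge0}w_k\zeta^k=W\bigl(\delta(\zeta)/\tau\bigr).
\end{equation}
Let $\psi$ have the Laplace transform $\widehat\psi(w)=(B_p(e^{-w})/w)^p$. It is a
finite combination of shifted B-splines, supported in $[0,p^2]$. With
$\psi_\tau=\tau^{-1}\psi(\cdot/\tau)$, the scheme is
\begin{equation}\label{2.7}
\sum_{k=0}^{n-1}w_ku^{n-k}+Au^n=F^n:=(\psi_\tau*f)(t_n),\quad n\ge1,\qquad u^0=0.
\end{equation}

Next, we discretize the order. Suppose that $\mu((1,2))>0$, and fix
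$\kappa\in(0,1)$ with $\mu((1+\kappa,2))>0$. A quadrature rule with nonnegative
weights is an atomic measure $\nu$ on $[1,2]$. We measure its error by
\begin{equation}\label{2.8}
\eta=\sup\Bigl|\int\varphi\,d(\mu-\nu)\Bigr|,
\end{equation}
the supremum being over holomorphic $\varphi$ with $|\varphi|\le1$ in the complex
$\kappa$-neighbourhood of $[1,2]$. If $\omega\in C^2$, Cauchy's estimates give
$\eta\le C\Delta\alpha^2$ for the composite trapezoid rule. The $J$-point Gauss rule
of $\mu$ has positive weights and is exact up to degree $2J-1$. Bernstein's theorem
on polynomial approximation of analytic functions therefore gives
$\eta\le Ce^{-cJ}$ for this rule, with no smoothness of $\omega$. The \emph{scheme
with quadrature} is \eqref{2.3}, \eqref{2.5}--\eqref{2.7} with $\nu$ in place of
$\mu$.

In space, let $h=L/M$ and $x_i=ih$. We keep the fractional centered difference
matrix \cite{CD,Jian}
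\[
A_h=Kh^{-\beta}G_\beta,\qquad G_\beta=(\hat g_{i-j})_{i,j=1}^{M-1},\qquad
\sum_{k\in\mathbb Z}\hat g_ke^{ik\xi}=|2\sin(\xi/2)|^\beta,
\]
with the norm $\|v\|^2=h\sum_i|v_i|^2$. Its eigenvalues are bounded below by some
$\lambda_0>0$ independent of $h$. This is \cite[Lemma 3.5]{Jian} for $\beta<2$, and
the discrete Poincar\'e inequality for $\beta=2$. With $A=A_h$ and the nodal values
of $f$, the matrix form of \eqref{2.7} is
\begin{equation}\label{2.9}
(w_0I+A_h)u^n=F^n-\sum_{k=1}^{n-1}w_ku^{n-k}.
\end{equation}
This matrix is SPD Toeplitz and independent of $n$, so the Gohberg--Semencul solver
of \cite{Jian} applies unchanged.

\section{Solvability, stability and convergence analysis}\label{sec3}

We begin with three lemmas. Unless stated otherwise, $a\lesssim b$ means $a\le Cb$
with $C$ depending only on $p$. Let
\[
\Sigma=\{z\ne0:\ |\arg z|\le\pi/2+q(|z|)/4\}.
\]

\begin{lemma}\label{lem:W}
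Let $z\in\Sigma$, $\phi=\arg z$ and $\lambda>0$, and evaluate $\Phi,\Psi$ at $|z|$.
Then
\begin{equation}\label{3.1}
|W(z)-e^{2i\phi}\Phi|\le|\phi|\Psi,\qquad |W(z)+\lambda|\ge\Psi/2,\qquad
|W(z)+\lambda|\ge|\Phi-\lambda|/5 .
\end{equation}
Moreover, $\Imag W(z)\ge0$ if $\phi\ge0$, and $|W(z)+\lambda|\ge\lambda\cos\phi$ if
$|\phi|\le\pi/2$.
\end{lemma}
\begin{proof}
By symmetry let $\phi\ge0$. The first bound follows from
$|e^{i\alpha\phi}-e^{2i\phi}|\le(2-\alpha)\phi$. If $\phi\le\pi/2$, then
$\sin\alpha\phi\ge0$ and
\[
\Real\bigl(e^{-i\phi}(W+\lambda)\bigr)
=\int|z|^\alpha\cos((\alpha-1)\phi)\,d\mu+\lambda\cos\phi\ge\Psi+\lambda\cos\phi .
\]
If $\phi>\pi/2$, then $\Imag W(i|z|)\ge\Psi$ and $|\partial_\phi W|\le2\Phi$ give
$\Imag W(z)\ge\Psi/2$. Finally, $\bigl||W|-\Phi\bigr|\le2\Psi$, so
$|\Phi-\lambda|\le|W+\lambda|+2\Psi\le5|W+\lambda|$.
\end{proof}

\begin{lemma}\label{lem:delta}
For $|\zeta|\le1$, $\zeta\ne1$,
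\[
|\delta/B_2-1|\le\tfrac1{100},\qquad |d|/2\le|\delta|\le3|d|,\qquad
|\arg\delta|\le\pi/2+q(|\delta|/\tau)/50 .
\]
In particular, $\delta(\zeta)/\tau\in\Sigma$.
\end{lemma}
\begin{proof}
We have $\Real d\ge0$ and $|d|\le2$. Hence $|d|\le|B_2|\le2|d|$ and
$|B_p-B_2|\le2^p|d|^3$. The number $v=d/(\theta+d)$ satisfies $|v|\le1$ and
$|1-v|\le\min(1,\theta/|d|)$, so $|\chi|\le p^3\min(1,\theta/|d|)^3$. Therefore
\[
|\delta/B_2-1|\le p^32^p\theta^2\min(1,\theta/|d|)
=\frac{q_\tau}{100}\min(1,\theta/|d|).
\]
This proves the first two claims. Since $\Real B_2(e^{-ix})=(1-\cos x)^2$, we have
$\Real B_2\ge0$ in the disc. Thus
$|\arg\delta|\le\pi/2+q_\tau\min(1,\theta/|d|)/50$. By Lemma \ref{lem:basic},
\[
q(|\delta|/\tau)\ge q_\tau\min(1,\tau y_\tau/|\delta|)\ge q_\tau\min(1,\theta/|d|).
\qedhere
\]
\end{proof}

It follows that $H$ is holomorphic in the unit disc and continuous on its closure,
with $H(1)=0$. For $\lambda>0$ the function $H+\lambda$ has no zero in the closed
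disc. Define
\[
\frac1{H(\zeta)+\lambda}=\sum_{n\ge0}b_n\zeta^n,\qquad
E(z)=\frac1{W(z)+\lambda}-\frac{\widehat\psi(\tau z)}{H(e^{-\tau z})+\lambda},\qquad
Q(y)=\frac{\Phi(y)+\lambda}{(\Psi(y)+|\Phi(y)-\lambda|)^2}.
\]
For $\Real z<0$, the symbol $H(e^{-\tau z})$ means $W(\delta(e^{-\tau z})/\tau)$.

\begin{lemma}\label{lem:E}
There is $c_1\in(0,1)$, depending only on $p$, such that with $Y=c_1y_\tau$,
\begin{equation}\label{3.2}
|E(z)|\lesssim q_\tau(|z|/y_\tau)^pQ(|z|)\qquad\text{for } z\in\Sigma,\ |z|\le Y .
\end{equation}
Furthermore, $\int_0^RyQ(y)\,dy\lesssim R^2/\Psi(R)$ for all $R,\lambda>0$.
\end{lemma}
\begin{proof}
Let $w=\tau z$, $\zeta=e^{-w}$ and $|w|\le\theta/4$. Then
$B_p=w+\mathcal O(|w|^{p+1})$, $B_p-B_2=\mathcal O(|w|^3)$ and
$1-\chi=\mathcal O((|w|/\theta)^{p-2})$. Hence
\[
|\delta/w-1|+|\widehat\psi(w)-1|\lesssim\theta^{2-p}|w|^p\lesssim q_\tau(|z|/y_\tau)^p .
\]
Since $|W'(z)|\le2\Phi(|z|)/|z|$, we obtain
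$|H(\zeta)-W(z)|\lesssim q_\tau(|z|/y_\tau)^p\Phi(|z|)$ if $c_1$ is small. Now
$q_\tau\le q(|z|)$, so a further reduction of $c_1$ makes this difference at most
$\Psi(|z|)/4\le|W+\lambda|/2$. Then \eqref{3.2} follows from \eqref{3.1}, the bound
$|W+\lambda|\le\Phi+\lambda$, and the identity
\[
E=\frac{H-W}{(W+\lambda)(H+\lambda)}+\frac{1-\widehat\psi}{H+\lambda}.
\]

For the integral, let $\Phi(y_0)=\lambda$ and $I=[y_0/2,2y_0]$. Outside $I$ we have
$Q\lesssim1/(\Phi+\lambda)$, and Lemma \ref{lem:basic} bounds this part. On $I$ we
have $|\Phi(y)-\lambda|\ge\lambda|y/y_0-1|$ and $\Psi(y)\ge\lambda q(y_0)/4$, so
\[
\int_IyQ\,dy\lesssim\frac{y_0^2}\lambda\int_{\mathbb R}\frac{ds}{(q(y_0)+|s|)^2}
\lesssim\frac{y_0^2}{\Psi(y_0)} .
\]
This part occurs only if $y_0\le2R$, and $y^2/\Psi(y)$ is nondecreasing.
\end{proof}

\subsection{Solvability}

\begin{theorem}\label{th:solv}
The scheme \eqref{2.7} has a unique solution, and the matrix in \eqref{2.9} is SPD.
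\end{theorem}
\begin{proof}
By Lemma \ref{lem:delta} the real number $\delta(0)$ is positive. Hence
$w_0=\Phi(\delta(0)/\tau)>0$.
\end{proof}

\subsection{Stability}

The next estimate has no step restriction and no factor that grows with $T$.

\begin{theorem}\label{th:stab}
For all $\mu$, $A$, $p$ and $\tau$, and for arbitrary right-hand sides $F^n$, the
solution of \eqref{2.7} satisfies
\[
\|Au^n\|\le10\sum_{k=1}^n\|F^k-F^{k-1}\|,\qquad F^0:=0 .
\]
\end{theorem}
\begin{proof}
Let $S_n(\lambda)=b_0+\dots+b_n$. Then
$u^n=\sum_{k=1}^nS_{n-k}(A)(F^k-F^{k-1})$. By the spectral theorem it suffices to
prove
\begin{equation}\label{3.3}
|S_n(\lambda)|\le10/\lambda .
\end{equation}
Put $g(x)=\Imag H(e^{-ix})/|H(e^{-ix})+\lambda|^2$. The $b_n$ are real, so
$b_n=\frac2\pi\int_0^\pi g(x)\sin nx\,dx$ for $n\ge1$. Summation gives
\[
S_n=b_0+\frac1\pi\int_0^\pi g(x)\cot\frac x2\,dx
-\frac1\pi\int_0^\pi g(x)\frac{\cos(n+\frac12)x}{\sin(x/2)}\,dx .
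\]
The integrals converge because $g(x)=\mathcal O(x)$ at $0$. The last one tends to
zero as $n\to\infty$. By Abel's theorem the limit of $S_n$ is
$1/(H(1)+\lambda)=1/\lambda$. Hence
\begin{equation}\label{3.4}
\frac1\pi\int_0^\pi g\cot\frac x2\,dx=\frac1\lambda-b_0\le\frac1\lambda,\qquad
\Bigl|S_n-\frac1\lambda\Bigr|\le\frac1\pi\int_0^\pi\frac{|g|}{\sin(x/2)}\,dx .
\end{equation}

For $0<x\le\pi/2$, we have $\Imag B_2(e^{-ix})=(2-\cos x)\sin x\ge2x/\pi$ and
$|\delta-B_2|\le x/50$. So $\Imag\delta>0$, and Lemma \ref{lem:W} gives $g\ge0$. For
$\pi/2\le x\le\pi$, we have $\Real\delta\ge0.96$ and $|\delta|\le4.04$. So
$\cos\arg\delta\ge1/5$, and Lemma \ref{lem:W} gives $|g|\le5/\lambda$. The first
relation in \eqref{3.4} now yields
$\frac1\pi\int_0^{\pi/2}g\cot\frac x2\,dx\le\frac7{2\lambda}$. The second then yields
\[
\Bigl|S_n-\frac1\lambda\Bigr|\le\sqrt2\Bigl(\frac7{2\lambda}+\frac5{2\lambda}\Bigr)
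<\frac9\lambda .\qedhere
\]
\end{proof}

\subsection{Convergence}

We first estimate the temporal error. No smoothness in space is required.

\begin{theorem}\label{th:time}
Let $0\le r\le p-2$ and $f\in W^{r+1,1}(0,T;X)$, with $f^{(j)}(0)=0$ for $0\le j<r$.
Then the solutions of \eqref{2.2} and \eqref{2.7} satisfy
\[
\|u(t_n)-u^n\|\le C_p\,\eps_r(\tau)
\Bigl(\|f^{(r)}(0)\|+\int_0^{t_n}\|f^{(r+1)}\|\,dt\Bigr),\qquad t_n\le T .
\]
The constant depends only on $p$, and not on $\mu$, $A$, $\tau$ or $T$.
\end{theorem}
\begin{proof}
Consider first $A=\lambda>0$. The function
$U(t)=\sum_{j\ge0}b_j(\psi_\tau*f)(t-t_j)$ satisfies $U(t_n)=u^n$, and $u-U$ has the
Laplace transform $E\widehat f$. Let $e_r(t;\lambda)$ denote $u-U$ for the source
$t^r/r!$. For general $A$ and $f$, Taylor's formula gives
\[
u(t_n)-u^n=e_r(t_n;A)f^{(r)}(0)+\int_0^{t_n}e_r(t_n-t;A)f^{(r+1)}(t)\,dt .
\]
So we must show that $|e_r(t;\lambda)|\lesssim\eps_r(\tau)$ for all $t$ and
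$\lambda$. The function $E(z)/z^{r+1}$ is holomorphic for $\Real z>0$. It is
continuous up to the imaginary axis by \eqref{3.2}, and it is $\mathcal O(|z|^{-2})$
at infinity. Hence
\begin{equation}\label{3.5}
e_r(t)=\frac1{2\pi}\int_{\mathbb R}e^{iyt}\frac{E(iy)}{(iy)^{r+1}}\,dy,
\qquad t\in\mathbb R .
\end{equation}

\emph{Low frequencies.} By Lemma \ref{lem:E} and $p\ge r+2$,
\begin{equation}\label{3.6}
\int_0^Y\frac{|E(iy)|}{y^{r+1}}\,dy
\lesssim\frac{q_\tau}{y_\tau^{r+2}}\int_0^{y_\tau}yQ\,dy
\lesssim\frac{q_\tau}{y_\tau^{r}\Psi(y_\tau)}=\eps_r(\tau).
\end{equation}

\emph{The case $r=0$, $\lambda\le\Phi(Y/8)$.} Let
$\rho=\rho(y)=\operatorname{dist}(y,2\pi\mathbb Z/\tau)$. At $\zeta=e^{-i\tau y}$,
Lemma \ref{lem:delta} gives $\rho/4\le|\delta|/\tau\le3\rho$. Therefore
\begin{equation}\label{3.7}
|H(\zeta)+\lambda|\gtrsim\Psi(\rho),\qquad
|\widehat\psi(i\tau y)|\lesssim(\rho/|y|)^p .
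\end{equation}
These two bounds hold for every $\lambda$. In the present case \eqref{3.1} also gives
$|H+\lambda|\gtrsim\Phi(\rho)$ for $\rho\ge Y$, and $|W(iy)+\lambda|\gtrsim\Phi(y)$
for $y\ge Y$. We sum over the bands $|y-2\pi k/\tau|\le\pi/\tau$ and obtain
\begin{align*}
\int_Y^\infty\frac{|E(iy)|}y\,dy
&\lesssim\int_Y^\infty\frac{dy}{y\Phi(y)}
+\sum_{k\ge1}\Bigl(\frac\tau k\Bigr)^{p+1}
\Bigl(\int_0^Y\frac{\rho^p\,d\rho}{\Psi(\rho)}
+\int_Y^{\pi/\tau}\frac{\rho^p\,d\rho}{\Phi(\rho)}\Bigr)\\
&\lesssim\frac1{\Phi(Y)}+\frac{(\tau Y)^{p+1}}{\Psi(Y)}\lesssim\frac1{\Phi(y_\tau)} .
\end{align*}
The last step uses $(\tau Y)^{p+1}\le q_\tau$. With \eqref{3.6} this gives
$|e_0|\lesssim\eps_0(\tau)$.

\emph{The case $r=0$, $\lambda>\Phi(Y/8)$.} For the source $1$, the value $U(t)$ is
the integral of $\psi_\tau$ against a step function with values $S_n$ or $0$. So
\eqref{3.3} gives $|U(t)|\lesssim1/\lambda$ for all $\lambda$ and $\tau$. Let
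$s(t;\lambda)$ be the exact solution for this source. Any fixed $\lambda$ falls under
the previous case when $\tau$ is small, and letting $\tau\to0$ shows that
\begin{equation}\label{3.8}
|s(t;\lambda)|\lesssim1/\lambda\qquad(t\ge0,\ \lambda>0).
\end{equation}
Thus $|e_0|\lesssim1/\lambda\lesssim\eps_0(\tau)$ in the present case.

\emph{The case $r\ge1$.} Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and
$\varphi=1$ near $0$. Split \eqref{3.5} by means of $\varphi(y/Y)$. The low part is
bounded by \eqref{3.6}. The high part is $m_r*e_0$, where $m_r$ has the Fourier
transform $(1-\varphi(y/Y))/(iy)^r$. Since $(1-\varphi(y))/y^r\in H^1(\mathbb R)$,
scaling gives $\|m_r\|_{L^1}\lesssim Y^{-r}$. So the high part is
$\lesssim Y^{-r}\eps_0(\tau)\lesssim\eps_r(\tau)$.
\end{proof}

Away from $t=0$ the conditions on $f^{(j)}(0)$ can be dropped. We use the hypothesis
\begin{equation}\label{3.9}
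\mu([1,2])\le m^{-1},\qquad \Psi(y)\ge m\,y^{1+\kappa}\quad(y\ge1).
\end{equation}
It holds for some $m>0$ whenever $\mu((1+\kappa,2))>0$.

\begin{theorem}\label{th:pos}
Assume \eqref{3.9}, $A\ge\lambda_0>0$, $\tau\le1$ and $t_*>0$. For every
$f\in W^{p-1,1}(0,T;X)$,
\[
\|u(t_n)-u^n\|\le C\eps_{p-2}(\tau)\Bigl(\sum_{j=0}^{p-2}\|f^{(j)}(0)\|
+\int_0^{t_n}\|f^{(p-1)}\|\,dt\Bigr),\qquad t_*\le t_n\le T,
\]
where $C$ depends only on $p,m,\kappa,\lambda_0$ and $t_*$.
\end{theorem}
\begin{proof}
Here the constants in $\lesssim$ may depend on these five numbers. By \eqref{3.9} we
have $y_\tau\gtrsim1$, and $\Phi(y)\lesssim y^2$, $yq(y)\gtrsim y^\kappa$ for
$y\gtrsim1$. In particular, $y_\tau^{-p}\lesssim\eps_{p-2}(\tau)$. Subtract from $f$
its Taylor polynomial of degree $p-3$, and apply Theorem \ref{th:time} to the
remainder. It remains to show that $|e_j(t;\lambda)|\lesssim y_\tau^{-p}$ for
$j\le p-3$, $t\ge t_*$ and $\lambda\ge\lambda_0$.

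We move the contour in \eqref{3.5} to the left. Let $\rho=\rho(y)>0$. On the disc
$|w-i\tau y|\le\tau\rho/10$, the value of $d=1-e^{-w}$ differs from its value $d_0$
at the centre by at most $|d_0|/4$. Hence $|d/(\theta+d)|\le2$ and
$|\delta(e^{-w})|\lesssim\tau\rho$ there. Cauchy's estimate bounds
$\partial_w\delta(e^{-w})$ by a constant $C_p$ on the concentric disc of half the
radius. Lemma \ref{lem:delta} leaves the angular margin $(\frac14-\frac1{50})q$
inside $\Sigma$. Consequently there is $c=c(p)>0$ such that
\[
\delta(e^{-\tau z})/\tau\in\Sigma,\qquad|\delta(e^{-\tau z})|/\tau\asymp\rho
\qquad\text{for } z=iy-x,\quad 0\le x\le c\rho\,q(\rho).
\]
The bounds \eqref{3.7} persist at these points. For small $c$ we also have
$iy-x\in\Sigma$ whenever $0\le x\le c|y|q(|y|)$.

For $|y|\le\pi/\tau$, move $E$ to the curve $z=iy-c|y|q(|y|)$. For $|y|\ge\pi/\tau$,
move the first term of $E$ to the same curve, and the second term to
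$z=iy-c\rho\,q(\rho)$. These curves are Lipschitz by Lemma \ref{lem:basic}, and they
meet at $|y|=\pi/\tau$. Where they touch the imaginary axis the integrands are
continuous.

Next, $Q\lesssim1$. Indeed, $Q\lesssim1/\lambda_0$ unless
$\Phi/2\le\lambda\le2\Phi$, and in that case $y\gtrsim1$ and
$Q\lesssim\Phi/\Psi^2\lesssim1$. Put $D(y)=\exp(-cyq(y)t_*)$, which decays faster
than every power of $y$. By \eqref{3.1}, \eqref{3.2} and \eqref{3.7},
\[
|e_j(t)|\lesssim y_\tau^{-p}\int_0^{Y/2}y^{p-j-1}D\,dy
+\int_{Y/2}^\infty\frac{D\,dy}{y^{j+1}\Psi}
+\tau^{p+j+1}\int_0^{\pi/\tau}\frac{\rho^pD(\rho)}{\Psi(\rho)}\,d\rho
\lesssim y_\tau^{-p},
\]
where we used $\tau\le1/y_\tau$.
\end{proof}

Now we add the errors in the order variable and in space. Norms of $f$ refer to its
nodal values, and $\eps_{p-2}$ is computed from the exact measure $\mu$.

\begin{theorem}\label{th:full}
Let $d\mu=\omega\,d\alpha$, and let $u$ solve \eqref{1.1}--\eqref{1.2}. Suppose that
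$f\in W^{p-1,1}(0,T;C[0,L])$ and that the zero extension of $u$ belongs to
$W^{1,1}(0,T;H^{\beta+2}(\mathbb R))$. Let $u^n$ solve the scheme with quadrature,
with $A=A_h$. Put
\[
N_n(f)=\sum_{j=0}^{p-2}\|f^{(j)}(0)\|
+\int_0^{t_n}\bigl(\|f'\|+\|f^{(p-1)}\|\bigr)dt .
\]
There is $\eta_0=\eta_0(\mu,\kappa)>0$ such that, for $\eta\le\eta_0$, $\tau\le1$ and
all $h$,
\begin{equation}\label{3.10}
\|u(\cdot,t_n)-u^n\|\le C\Bigl[(\eta+\eps_{p-2}(\tau))N_n(f)
+h^2\int_0^{t_n}\|u_t\|_{H^{\beta+2}(\mathbb R)}\,dt\Bigr].
\end{equation}
This holds for all $t_n\le T$ if $f^{(j)}(0)=0$ for $j\le p-3$. Without that
condition it holds for $t_*\le t_n\le T$, with $C$ depending on $t_*>0$. In both
cases $C$ is independent of $\tau$, $h$, $\nu$, $T$ and $f$.
\end{theorem}
\begin{proof}
Here the constants may depend on $p,\mu,\kappa,\beta,K,L$ and $t_*$. Let $u_\mu$ and
$u_\nu$ solve \eqref{2.2} with $A=A_h$ and the indicated measure.

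\emph{Space.} The nodal values of $u$ solve \eqref{2.2} with $A=A_h$ and source
$f+R$. The residual $R(t)$ consists of the nodal values of the function with Fourier
transform $K\bigl(|2\sin(h\xi/2)/h|^\beta-|\xi|^\beta\bigr)\widehat u(\xi,t)$. This
multiplier is $\mathcal O(|\xi|^\beta\min(1,h^2\xi^2))$. The sampling inequality
$\|v\|\lesssim\|v\|_{L^2}+h\|v'\|_{L^2}$ therefore gives
$\|R'(t)\|\lesssim h^2\|u_t\|_{H^{\beta+2}}$. Since $R(0)=0$, Duhamel's formula and
\eqref{3.8} bound $\|u-u_\mu\|$ by the last term of \eqref{3.10}.

\emph{Order.} As $\eta\to0$, the measure $\nu$ tends weakly to $\mu$, by the
Weierstrass theorem. For $y\ge1$,
\[
\Psi_\nu(y)\ge y^{1+\kappa}\int(2-\alpha)(\alpha-1-\kappa)_+\,d\nu .
\]
So $\mu$ and all $\nu$ with $\eta\le\eta_0$ satisfy \eqref{3.9} with one $m$. By
\eqref{3.1}, both measures then satisfy $|W(iy)+\lambda|\gtrsim(1+y)^{1+\kappa}$ for
$y>0$ and $\lambda\ge\lambda_0$. Applying \eqref{2.8} to $\alpha\mapsto(iy)^\alpha$
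gives $|W_\mu(iy)-W_\nu(iy)|\lesssim\eta(y^{1-\kappa}+y^{2+\kappa})$. Laplace
inversion on the imaginary axis yields
\[
|s_\mu(t;\lambda)-s_\nu(t;\lambda)|\lesssim
\eta\int_0^\infty\frac{y^{-\kappa}+y^{1+\kappa}}{(1+y)^{2+2\kappa}}\,dy\lesssim\eta .
\]
Hence $\|u_\mu(t_n)-u_\nu(t_n)\|\lesssim\eta N_n(f)$.

\emph{Time.} Theorems \ref{th:time} and \ref{th:pos}, applied to $\nu$, give
$\|u_\nu(t_n)-u^n\|\lesssim\eps^\nu_{p-2}(\tau)N_n(f)$. It remains to check that
$\eps_r^\nu\lesssim\eps_r^\mu+\eta$. At $y=y_\tau^\nu\gtrsim1$, \eqref{2.8} gives
\[
|\Phi_\mu(y)-\Phi_\nu(y)|+|\Psi_\mu(y)-\Psi_\nu(y)|\le C\eta y^{2+\kappa}.
\]
Suppose that the right side is at most $\Psi_\nu(y)/2$. Then
$\Phi_\mu(y)\asymp\Phi_\nu(y)$ and $y^2/q_\mu(y)\asymp\tau^{-2}$. As $q_\mu$ is
nonincreasing, this forces $y\asymp y_\tau^\mu$, so
$\eps_r^\nu\asymp\eps_r^\mu$. Otherwise \eqref{3.9} gives
$\eta\gtrsim1/y\gtrsim\eps_r^\nu$.
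\end{proof}

With the Gauss rule and Lemma \ref{lem:rates}, this proves \eqref{1.4}. For every
weight $\omega$ allowed in \eqref{1.1}, the temporal term is at most
$\mathcal O(\tau^{p-1})$. Thus every temporal order can be attained for sources that
are smooth enough in time.

\section{The accuracy barrier}\label{sec4}

In this section we show that $\eps_r(\tau)$ cannot be improved when the damping
$q_\tau$ is small. A \emph{convolution scheme} for the mode $A=\lambda$ is any
recursion
\begin{equation}\label{4.1}
\sum_{k=0}^{n-1}w_ku_\lambda^{n-k}+\lambda u_\lambda^n=F^n,\quad n\ge1,
\qquad u_\lambda^0=0,
\end{equation}
with real $w_k$ and $F^n$, and with $w_0>0$. These numbers may depend in any way on
$\tau$, $\mu$ and the time profile of the source, but not on $\lambda$. Put
$H(\zeta)=\sum w_k\zeta^k$ and
\[
\sigma_\tau=y_\tau q_\tau .
\]
We call the scheme \emph{stable} if, for every $\lambda>0$, the coefficients of the
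formal series $1/(H+\lambda)$ are $\mathcal O(e^{\sigma_\tau t_n})$. The constant may
depend on $\lambda$ and $\tau$.

For the weights of Corollary \ref{cor} we have $\sigma_\tau\to\infty$. So for small
$\tau$ this condition is weaker than a stability bound $Ce^{cT}$ with $c$ independent
of $h$ and $K$. The form \eqref{4.1} includes \eqref{2.7} and multistep convolution
quadratures with starting corrections in the source. It also includes schemes of
Crank--Nicolson type, such as that of \cite{Jian}, after their generating functions
are divided by $(1+\zeta)/2$.

\begin{theorem}\label{th:barrier}
There are absolute constants $q_*,c>0$ with the following property. Let
$q_\tau\le q_*$, let $r\ge0$ be an integer, and let $u_\lambda$ solve \eqref{2.2} with
$A=\lambda$ and $f=t^r/r!$. Let $\Lambda\subset(0,\infty)$ meet
$[\lambda,(1+q_\tau)\lambda]$ for every $\lambda\ge\Phi(y_\tau)$. Then every stable
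convolution scheme satisfies
\begin{equation}\label{4.2}
\sup_{\lambda\in\Lambda}\ \sup_{n\ge1}\ e^{-\sigma_\tau t_n}
|u_\lambda(t_n)-u_\lambda^n|\ \ge\ c^{r+1}\eps_r(\tau).
\end{equation}
\end{theorem}
\begin{proof}
All implied constants in this proof are absolute. Write $q=q_\tau$, $Y=ay_\tau$ and
$\sigma=Yq$, where $a\ge2$ is an absolute constant chosen in Step 3. Assume that the
left side of \eqref{4.2} is at most $\epsilon(2Y)^{-r}/\Phi(Y)$. We derive a
contradiction when $\epsilon$ and $q_*$ are small enough in terms of $a$. Since
$\Phi(Y)\le a^2\Phi(y_\tau)$, this proves the theorem. We work in the half-disc
\[
\mathcal D=\{z:\ |z-\sigma-iY|\le Y/2,\ \Real z\ge\sigma\}.
\]
On $\mathcal D$ we have $Y/2\le\Imag z\le|z|\le2Y$ and $q(|z|)\le q$. Moreover,
$\tau|z|\le2a\sqrt q$ is as small as we wish.

\emph{Step 1: stability limits the phase of $H$.} Each $1/(H+\lambda)$ is holomorphic
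in the disc $|\zeta|<e^{-\tau\sigma_\tau}$. So $H$ is meromorphic there and takes no
negative value. By the open mapping theorem and $w_0>0$, it has no poles and no
zeros. Map the disc onto the right half-plane by
\[
s=\frac{1-\zeta e^{\tau\sigma_\tau}}{1+\zeta e^{\tau\sigma_\tau}},\qquad
\text{that is,}\quad s=\tanh\frac{\tau(z-\sigma_\tau)}2
\quad\text{for }\zeta=e^{-\tau z}.
\]
As a function of $s$, the root $\sqrt H$ maps the right half-plane into itself and
the positive axis into itself. By the Schwarz--Pick lemma it does not increase the
hyperbolic distance to that axis. This gives $|\arg H|\le2|\arg s|$, which is Brune's
inequality.

The function $\log\bigl(\tanh(w/2)/(w/2)\bigr)=-w^2/12+\cdots$ is even and has real
Taylor coefficients. Hence its imaginary part is at most $-\Real w\,\Imag w/12$ for
small $w$ in the first quadrant. On $\mathcal D$ we also have
$\arg(z-\sigma_\tau)\le\arg z+2\sigma_\tau/Y\le\arg z+q$. By the first bound in
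\eqref{3.1}, $\arg W(z)\ge2\arg z-Cq$. With principal logarithms, the function
\[
G(z)=\log H(e^{-\tau z})-\log W(z)
\]
is therefore holomorphic near $\mathcal D$ and satisfies
\begin{equation}\label{4.3}
\Imag G(z)\le Cq-\tfrac1{12}\tau^2Y(\Real z-\sigma),\qquad z\in\mathcal D .
\end{equation}

\emph{Step 2: accuracy determines $H$ on the diameter.} Let $z=\sigma+iy$ with
$|y-Y|\le Y/2$. Then $\phi=\arg z$ satisfies $\pi/2-\phi\asymp q$. By the concavity
of the sine and by \eqref{3.1},
\begin{equation}\label{4.4}
\Imag W(z)\ge\Phi(|z|)\min(\sin\phi,\sin2\phi)\gtrsim q\Phi(Y),\qquad
|W(z)+\Phi(y)|\lesssim q\Phi(Y).
\end{equation}
Choose $\lambda_1,\lambda_2\in\Lambda$ with $\lambda_1/\Phi(y)\in[1,1+q]$ and
$\lambda_2/\Phi(y)\in[1+2q,(1+2q)(1+q)]$. Then
\begin{equation}\label{4.5}
|W(z)+\lambda_1|\asymp|W(z)+\lambda_2|\asymp\lambda_2-\lambda_1\asymp q\Phi(Y).
\end{equation}
For $\lambda=\lambda_1,\lambda_2$, the transform
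$\widehat u_\lambda(z)=z^{-r-1}/(W(z)+\lambda)$ thus has modulus
$\asymp|z|^{-r}/(Yq\Phi(Y))$.

The function $u_\lambda$ is continuous, vanishes at $0$, and grows at most
polynomially by \eqref{3.8}. Its transform is $\mathcal O(|z|^{-2})$. So Poisson's
summation formula gives
\[
\tau\sum_{n\ge1}u_\lambda(t_n)e^{-zt_n}=\sum_{k\in\mathbb Z}\widehat u_\lambda(z_k),
\qquad z_k=z+2\pi ik/\tau .
\]
For $k\ne0$ we have $|z_k|\ge\pi|k|/\tau\ge|z|$ and
$|W(z_k)+\lambda|\gtrsim\Psi(|z_k|)\ge\Psi(y_\tau)|z_k|/y_\tau$. Hence
\[
\sum_{k\ne0}|\widehat u_\lambda(z_k)|
\lesssim\frac{|z|^{-r}\tau^2y_\tau}{\Psi(y_\tau)}
=\frac{|z|^{-r}}{y_\tau\Phi(y_\tau)}\lesssim a^3q\,|\widehat u_\lambda(z)| .
\]
Since $\sigma-\sigma_\tau\ge\sigma/2$, our assumption gives
\[
\tau\sum_{n\ge1}|u_\lambda(t_n)-u_\lambda^n|e^{-\sigma t_n}
\le\frac{2\epsilon(2Y)^{-r}}{Yq\Phi(Y)}\lesssim\epsilon\,|\widehat u_\lambda(z)| .
\]
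Put $\epsilon'=\epsilon+a^3q$ and $U_\lambda=\tau\sum_nu_\lambda^ne^{-zt_n}$. We have
shown that $U_\lambda=\widehat u_\lambda(z)(1+\mathcal O(\epsilon'))$.

By \eqref{4.1}, the product $(H+\lambda)U_\lambda$ does not depend on $\lambda$. So
$U_{\lambda_1}/U_{\lambda_2}=(H+\lambda_2)/(H+\lambda_1)$, and with \eqref{4.5},
\[
\frac{\lambda_2-\lambda_1}{H+\lambda_1}
=\frac{\lambda_2-\lambda_1}{W+\lambda_1}+\mathcal O(\epsilon').
\]
The first term on the right has modulus $\asymp1$. For small $\epsilon'$ it follows
that $|H-W|\lesssim\epsilon'q\Phi(Y)$, and this is at most $\frac12\Imag W$ by
\eqref{4.4}. Thus $H$ and $W$ both lie in the upper half-plane, and
$|W|\asymp\Phi(Y)$. We conclude that
\begin{equation}\label{4.6}
|G(z)|\le Cq\qquad\text{on the diameter of }\mathcal D .
\end{equation}

\emph{Step 3: the contradiction.} Write $z=\sigma+iY+Yv/2$, so that $v$ ranges over
the right half of the unit disc. Integrate $G/(1+v)^2$ around its boundary. On the
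arc $v=e^{i\vartheta}$ we have $dv/(1+v)^2=i\,d\vartheta/|1+e^{i\vartheta}|^2$. On
the diameter we have $|1+v|\ge1$. Cauchy's theorem, \eqref{4.6} and \eqref{4.3} give
\[
-2Cq\le\int_{-\pi/2}^{\pi/2}\frac{\Imag G}{|1+e^{i\vartheta}|^2}\,d\vartheta
\le\int_{-\pi/2}^{\pi/2}
\frac{Cq-\frac1{24}\tau^2Y^2\cos\vartheta}{|1+e^{i\vartheta}|^2}\,d\vartheta .
\]
Hence $a^2q=\tau^2Y^2\le C_1q$, where $C_1$ is absolute and does not depend on $a$.
Choose first $a>\max(2,\sqrt{C_1})$, and then $\epsilon$ and $q_*$. This is the
required contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let $\omega$ be continuous with $\omega(2)>0$, and let $r\ge0$ be an integer. There
is $c>0$ such that the following holds for all small $\tau$ and every stable
convolution scheme. There are a grid size $h$ and a unit vector $g$ for which the
source $t^rg/r!$ gives
\[
\sup_{n\ge1}\|u_h(t_n)-u^n\|\ge c\,\tau^{r+2}\log^{r/2+2}(1/\tau).
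\]
Here $u_h$ solves \eqref{2.2} with $A=A_h$. Suppose in addition that
$|u_\lambda^n|\le\tau^{-N}e^{Nt_n}$ for a fixed $N$ and all $\lambda\ge\lambda_0$.
Then, for each fixed $T>0$ and small $\tau$, the supremum may be restricted to
$t_n\le T$.
\end{corollary}
\begin{proof}
Let $\Lambda$ consist of the largest eigenvalues of the matrices $A_h$, $M\ge2$. The
largest eigenvalue of $G_\beta$ is at most $2^\beta$. The Rayleigh quotient of the
vector $((-1)^i)_i$ is $2^\beta+\mathcal O(1/M)$, because
$\sum|k\hat g_k|<\infty$. Thus consecutive members of $\Lambda$ near a large value
$\lambda$ have ratio $1+\mathcal O(\lambda^{-1/2})$. By Lemma \ref{lem:rates},
$q_\tau\asymp1/\log(1/\tau)$, while $\Phi(y_\tau)\ge\tau^{-1}$ for small $\tau$. So
Theorem \ref{th:barrier} applies, and we take $g$ to be an eigenvector.

For the last claim, note that $\sigma_\tau\asymp\tau^{-1}\log^{-3/2}(1/\tau)$. By
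\eqref{3.8} and the growth assumption, the terms of \eqref{4.2} with $t_n>T$ are
$\mathcal O(\tau^{-N}e^{-\sigma_\tau T/2})=o(\eps_r(\tau))$.
\end{proof}

The source in Corollary \ref{cor} satisfies the hypotheses of Theorem \ref{th:time},
and its data norm there equals one. So for these weights the best worst-case error of
a stable convolution scheme on this class is $\asymp\tau^{r+2}\log^{r/2+2}(1/\tau)$.
The scheme \eqref{2.7} attains it simultaneously for all $r\le p-2$.

\section{2D problem}\label{sec5}

In this section we consider
\begin{equation}\label{5.1}
\int_1^2\omega(\alpha)\,{}^C_0D_t^\alpha u\,d\alpha
=K_1\frac{\partial^\beta u}{\partial|x_1|^\beta}
+K_2\frac{\partial^\gamma u}{\partial|x_2|^\gamma}+f
\quad\text{in }\Omega=(0,L_1)\times(0,L_2),
\end{equation}
with $K_1,K_2>0$, $\beta,\gamma\in(1,2]$, and zero initial and boundary values. We
use the scheme with quadrature and
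\[
A_h=K_1h_1^{-\beta}\,I\otimes G_\beta+K_2h_2^{-\gamma}\,G_\gamma\otimes I .
\]
The matrix $w_0I+A_h$ is SPD and block Toeplitz with Toeplitz blocks, as in
\cite{Jian}. Theorems \ref{th:solv}--\ref{th:pos} apply directly, since they hold for
a general operator $A$.

\begin{theorem}
Let $h=\max(h_1,h_2)$ and $\bar\beta=\max(\beta,\gamma)$. Theorem \ref{th:full} holds
for \eqref{5.1}, with $C(\overline\Omega)$ and $H^{\bar\beta+2}(\mathbb R^2)$ in place
of $C[0,L]$ and $H^{\beta+2}(\mathbb R)$. Corollary \ref{cor} also holds for
\eqref{5.1}.
\end{theorem}
\begin{proof}
In Theorem \ref{th:full} only the spatial step changes. The sampling inequality in
each variable gives $\|v\|\le C\|(1+h|\xi|)^2\widehat v\|_{L^2}$. The multiplier of
the residual is $\mathcal O((1+|\xi|)^{\bar\beta}\min(1,h^2|\xi|^2))$. Hence
$\|R'\|\le Ch^2\|u_t\|_{H^{\bar\beta+2}}$, as required.

For Corollary \ref{cor}, take $M$ subintervals in each direction. The largest
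eigenvalue of $A_h$ is the sum of the two one-dimensional ones. So consecutive values
again have ratio $1+\mathcal O(\lambda^{-1/2})$, and the same proof applies.
\end{proof}

\section{Conclusion}\label{sec6}

We have constructed unconditionally stable schemes of every temporal order for time
distributed-order and Riesz space fractional diffusion-wave equations, with one SPD
Toeplitz or block Toeplitz solve per step. Their temporal error is $\eps_r(\tau)$ for
the sources of Theorem \ref{th:time}. When $q_\tau$ is small, in particular for
continuous weights with $\omega(2)>0$ and small $\tau$, no stable convolution scheme
has a better worst-case rate. The spatial discretization is that of \cite{Jian}, and
its second order still requires a smooth zero extension of the solution. The constant
in the definition of $\theta$ is conservative, and no numerical experiments are
reported here. Its optimization, and the corresponding barrier for multistage
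methods, are left for future work.

\end{document}
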